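\documentclass[12pt]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\AQL}{\mathit{AQL}}
\newcommand{\RQL}{\mathit{RQL}}

\begin{document}

\title{Sampling Plans for Many Non-Normal Characteristics and Arbitrary
Specifications With Dimension-Free and Order-Optimal Sample Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study acceptance sampling by variables for items with $d$ independent
characteristics of unknown distribution, when a cheap additional sample with an
unknown calibration error in every characteristic is available. The
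specification is an arbitrary Borel set. For a nonparametric class of smooth
distributions with exponential tails we construct a plan that is valid in finite
samples. For fixed risks and a fixed ratio of the quality limits it needs a
control sample of order $\min\{d,\log(1/\RQL)\}$, where $\RQL$ is the rejectable
quality limit, and a total sample of order $1/\RQL$. Both orders are optimal.
The proof rests on a general theorem that transfers error bounds from one
characteristic to any number of them. It also shows that series systems are the
hardest specifications, up to logarithmic factors, whatever the model for a
single characteristic. If independence or the tail condition is dropped, a
control sample of order $1/\RQL$ can be necessary, even when the shape of the
distribution is known.
\end{abstract}

\section{Introduction}\label{sec:intro}

The purpose of sampling by variables is to save measurements. Counting
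non-conforming items requires no model, but a fraction $p$ of such items cannot
be assessed by counting unless the sample size is of order $1/p$. For a single
quality feature, \citet{SZ09} proposed an alternative that does not assume
normality. A large sample from the production line, whose calibration is not
trusted, supplies the shape of the distribution, and a small control sample
supplies its location. \citet{St14} developed this into control-inspection
schemes for photovoltaic modules and asked for an extension to high-dimensional
and functional data.

Suppose that an item is described by a vector $X\in\R^d$ with independent
coordinates and is non-conforming if $X$ falls into a given set $A$. The lot
should be accepted if $p=P(X\in A)$ is at most the acceptable quality limit
$\AQL$, and rejected if $p$ is at least the rejectable quality limit $\RQL$. We
observe $n$ control items and $m$ additional items, the latter shifted by an
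unknown vector. The number $d$ may be far larger than $n$ and $m$.

The two obvious procedures fail. The first removes the estimated shift from the
additional items and counts those in $A$. Here the errors of order $n^{-1/2}$ in
the single coordinates accumulate. For standardized coordinates and
$A=\{\sum_j x_j^2>\tau\}$, they displace the sum by about $d/n$, whereas its
standard deviation is of order $\sqrt d$. The second procedure recombines the
coordinates of the control items in all $n^d$ ways and counts the combinations
in $A$. It is unbiased, but for $A=\{x_1\le\tau\}$ it reduces to ordinary
counting. A general set combines both difficulties, and which of them arises in
one coordinate may depend on the values of the others.

We integrate out one coordinate at a time by a nonlinear rule. Moderate changes
of the conditional probability of $A$ are averaged over the control values,
which causes no bias. Only changes by more than a factor of two are evaluated
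from the additional sample. An entropy argument shows that, in effect, at most a
constant times $\log(1/\RQL)$ coordinates contribute to the error. With
$\varepsilon=1-\AQL/\RQL$ and both risks equal to $\alpha$, we find that
\[
 n\gtrsim \frac{\min\{d,\log(1/\RQL)\}\,\log(1/\alpha)}{\varepsilon^2}
 \qquad\text{and}\qquad
 n+m\gtrsim\frac{\log(1/\alpha)}{\RQL\,\varepsilon^2}
\]
is necessary and sufficient for a valid plan to exist for every $A$
(Theorem~\ref{thm:main}). The control sample thus grows linearly with the number
of characteristics until that number reaches $\log(1/\RQL)$, and further
characteristics cost nothing.

The method is not tied to the shift model. Theorem~\ref{thm:series} allows any
model for a single characteristic and any kind of side information. It shows
that if the fraction non-conforming can be estimated for series systems, in
which one bad characteristic spoils the item, then it can be estimated for every
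specification, with a logarithmic loss of accuracy.

Section~\ref{sec:prelim} reviews earlier work and the motivating application.
Section~\ref{sec:method} describes the model and the plan, and
Section~\ref{sec:oc} states the results, including two impossibility results.
Section~\ref{sec:comp} deals with computation. All proofs are in the Appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Related work}

Plans for a normal characteristic based on an unbiased estimator of $p$ go back
to \citet{LR55}. Multivariate versions were studied by \citet{Ba87} and
\citet{HL95}, and the standard ISO 3951-2 \citep{ISO06} treats several
independent characteristics. These procedures assume normality. The closest work
to ours is that on unknown distributions with an additional sample, see
\citet{SZ09}, \citet{MPS12}, \citet{St14} and \citet{SS19}. It concerns one
real-valued feature, and its guarantees are asymptotic. For general smooth
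functionals in normal models, \citet{KZ21} obtain the parametric rate by bias
reduction when $d\le n^a$ with $a<1$. We are not aware of earlier dimension-free
sample sizes for unknown non-normal distributions and arbitrary specifications.

Inference about a system from data on independent components is a classical
topic in reliability, see \citet{Bu57}. The recombination estimator described
above is a product-form estimator in the sense of \citet{KCJ22}.

Several ideas in the proofs have known antecedents. Bounding the total influence
of independent coordinates on an event by $\log(1/p)$ is a standard use of the
chain rule for entropy. The distinction between many small influences and a few
large ones is central to the work of \citet{Ha12} and \citet{KLLM24} on
functions on product spaces. Lemma~\ref{lem:poisson} is a relative-error
counterpart of the duality of \citet{PW19} for sums over independent
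experiments. The nonlinear recursion and its analysis are, to our knowledge, new.

\subsection{Applications in photovoltaics}

A module consists of many cells, and imaging provides readings for each of them.
A specification may restrict the weakest cell of a string, the number of damaged
cells and the total loss of power at the same time. The first restriction
depends on rare values of single readings and the last on small contributions of
all readings, so both difficulties described above occur together.

Independence is an idealization that has to be checked in applications. Since
$A$ is arbitrary, it suffices that it holds after a known invertible linear
transformation. This covers discretized curves with independent increments, or
with independent coefficients in a known basis.

\section{Method}\label{sec:method}

\subsection{Acceptance sampling with many characteristics}

The $n$ control items are i.i.d.\ with law $P=P_1\otimes\dots\otimes P_d$ on
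$\R^d$. Independently of them we observe $m$ i.i.d.\ additional items distributed
as $X+\Delta$, where $X\sim P$. Both $P$ and $\Delta\in\R^d$ are unknown. The
Borel set $A$ is given, and $p=P(A)$. A plan is \emph{valid} for a class of
distributions if its operating characteristic, the probability of acceptance,
satisfies
\[
 OC\ge1-\alpha\quad\text{if }p\le\AQL,\qquad
 OC\le\alpha\quad\text{if }p\ge\RQL,
\]
for all $P$ in the class and all $\Delta$. Throughout, $0<\AQL<\RQL\le1/4$,
$0<\alpha\le1/8$, and
\[
 q=\RQL,\qquad \varepsilon=1-\AQL/\RQL,\qquad L=\log(3/q),\qquad k=\min(d,L).
\]
The letters $C$ and $c$ denote positive universal constants, which may change
from line to line. We write $Pg=\int g\,dP$.

\medskip\noindent
\textbf{Assumption F($\kappa$):} Let $\kappa\ge1$. Each $P_j$ has a positive
density $f_j$ with a locally absolutely continuous derivative, and there is a
scale $s_j>0$ such that, for $W\sim P_j$,
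\[
 E\exp(|W-EW|/s_j)\le2,\qquad |f_j'|\le\frac{\kappa}{s_j}f_j,\qquad
 |f_j''|\le\frac{\kappa^2}{s_j^2}f_j\quad\text{a.e.}
\]
The densities and the scales are unknown and may all be different.

\begin{example}
The logistic law satisfies F($3$). More generally, let $W$ be any random
variable with $E\exp(|W-EW|/s)\le2$, possibly skewed, multimodal or discrete.
The sum of $W$ and an independent logistic error of scale $\sigma$ satisfies
F($3+s/\sigma$), because the derivative bounds are preserved under mixing.
\end{example}

\subsection{A recursive procedure using additional data}

Consider a batch of $3n_0$ control items and $n_0+m_0$ additional items, and fix
a characteristic $j$. Denote its control values by $X_i,X_i',X_i''$, $i\le n_0$,
and its additional values by $Y_i'$, $i\le n_0$, and $Y_l$, $l\le m_0$. Estimate
the calibration error by $\widehat\Delta=\overline{Y'}-\overline{X''}$. For a
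positive function $g$ on $\R$ we estimate $P_jg$ by
\begin{equation}\label{eq:T}
 T_j(g)=\frac1{n_0}\sum_{i=1}^{n_0}\Bigl[\min\{g(X_i),a_i\}+U(a_i)\Bigr],
 \qquad a_i=2g(X_i'),
\end{equation}
where
\begin{equation}\label{eq:U}
 U(a)=\frac1{m_0}\sum_{l=1}^{m_0}\bigl(g(Y_l-\widehat\Delta)-a\bigr)_+ .
\end{equation}
If $g$ varies by at most a factor of two, $T_j(g)$ is just the average of $g$
over the control values $X_i$.

Let $\Pi$ be the projection of $\R$ onto $I=[q,3]$. Put $M_d=2q+1_A$ and, for
$j=d,\dots,1$,
\begin{equation}\label{eq:rec}
 M_{j-1}(x_1,\dots,x_{j-1})=\Pi\,T_j\bigl(M_j(x_1,\dots,x_{j-1},\cdot\,)\bigr).
\end{equation}
The estimator of the fraction non-conforming is $\widehat p=M_0-2q$. The offset
$2q$ keeps the rule from reacting to conditional probabilities that are too small
to matter. Each bracket in (\ref{eq:T}) lies between $\inf g$ and $\sup g$, so
the projection has no effect for the choice (\ref{eq:U}). It is needed for the
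rules of Section~\ref{sec:series}.

The sampling plan is as follows. If $m<n$, discard the additional sample and let
$\lceil n/2\rceil$ of the control items take its place. So we may assume
$m\ge n$. Let $J$ be the smallest odd integer with $J\ge8\log(1/\alpha)$. Form
$J$ disjoint batches with $n_0=\lfloor n/(3J)\rfloor$ and
$m_0=\lfloor m/J\rfloor-n_0$, compute $\widehat p$ in each, and accept the lot if
\begin{equation}\label{eq:plan}
 \operatorname{median}(\widehat p_1,\dots,\widehat p_J)\le(\AQL+\RQL)/2 .
\end{equation}
The decision rule uses neither $\kappa$ nor the scales $s_j$.

\section{Bounds for the Operating Characteristics}\label{sec:oc}

\subsection{Independent characteristics}

We first analyze (\ref{eq:rec}) in a general setting. Let $P_j$ be a probability
measure on a measurable space $\cX_j$, and let $A$ be a measurable subset of
$\cX_1\times\dots\times\cX_d$. Let $D_1,\dots,D_d$ be independent data sets. For
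each measurable $g:\cX_j\to I$, let $T_j(g)$ be a real statistic computed from
$D_j$. If $g$ depends measurably on a parameter, we require $T_j(g)$ to be
jointly measurable in that parameter and $D_j$.

\medskip\noindent
\textbf{Assumption T($b,v,u$):} For all $j$ and all such $g$, with $\mu=P_jg$,
$H=\Var_{P_j}(\sqrt g)$ and $V=\Var_{P_j}(g)$,
\[
 |E\,T_j(g)-\mu|\le bH,\qquad E\,(T_j(g)-\mu)^2\le v\mu H+uV .
\]

Bias is thus allowed, but for a nearly constant $g$ it has to be quadratic in the
variation of $g$. This is what stops it from accumulating.

\begin{theorem}\label{thm:tensor}
Suppose that Assumption T($b,v,u$) holds.
\begin{itemize}
\item[(i)] If all $T_j(g)$ take values in $I$, $(b+v)k\le c$ and $u\le cq$, then
\[
 E|\widehat p-p|\le C(p+q)\bigl(bk+\sqrt{vk}+\sqrt{u/q}\bigr).
\]
\item[(ii)] If $u=0$ and $(b+v)L\le c$, then, whatever the range of the $T_j(g)$,
\[
 E|\widehat p-p|\le C(p+q)\bigl(bL+\sqrt{vL}\bigr).
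\]
\end{itemize}
\end{theorem}

\begin{proposition}\label{prop:rule}
Under Assumption F($\kappa$) and for $n_0\ge\max(9,\kappa^2)$, the rule given by
(\ref{eq:T}) and (\ref{eq:U}) satisfies Assumption T($b,v,u$) with
$b=v=C\kappa^2/n_0$ and $u=C/m_0$.
\end{proposition}

We can now state the main result.

\begin{theorem}\label{thm:main}
There are universal constants $C$, $c$ and $\kappa_0$ such that the following
holds for every $d\ge1$.
\begin{itemize}
\item[(i)] If
\[
 n\ge C\kappa^2\,\frac{k\log(1/\alpha)}{\varepsilon^2}
 \qquad\text{and}\qquad
 n+m\ge C\,\frac{\log(1/\alpha)}{q\varepsilon^2},
\]
then for every Borel set $A\subset\R^d$ the plan (\ref{eq:plan}) is valid for the
class of all product distributions satisfying F($\kappa$).
\item[(ii)] Let $\kappa\ge\kappa_0$ and $\RQL\le10\,\AQL$. If for every Borel set
$A\subset\R^d$ some plan with sample sizes $n$ and $m$, possibly randomized, is
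valid for this class, then
\[
 n\ge c\,\frac{k\log(1/\alpha)}{\varepsilon^2}
 \qquad\text{and}\qquad
 n+m\ge c\,\frac{\log(1/\alpha)}{q\varepsilon^2}.
\]
\end{itemize}
\end{theorem}

For fixed $\kappa$ the bounds match in $d$, $\AQL$, $\RQL$ and $\alpha$. The
bound on $n+m$ is the order of the sample size of an attribute plan. The theorem
says that all but logarithmically many of these measurements may come from the
uncalibrated production line, however many calibration errors are unknown.

\begin{remark}\label{rem:normal}
A normal law has an unbounded score and violates F($\kappa$). Continuing its
log-density linearly beyond $t\ge1$ standard deviations gives a law that
satisfies F($Ct$) and lies at total variation distance at most $Ce^{-t^2/2}$. For
$t^2=C\log(d(n+m)/\alpha)$ this changes the law of all data by at most
$\alpha/2$, and $p$ by at most $\alpha/(n+m)\le q\varepsilon/4$. Apply part (i)
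with risk $\alpha/2$ and with the quality limits moved inwards by
$q\varepsilon/4$. This covers normal characteristics, with $\kappa^2$ replaced by
a multiple of $\log(d(n+m)/\alpha)$. The same argument applies to the normal
mixtures used by \citet{St14}.
\end{remark}

\begin{remark}
In a control-inspection scheme with a known degradation factor, the plan can be
applied at each time point to the rescaled measurements. The overall producer's
risk is at most the sum of the stage-wise risks, and a lot that is rejectable at
some stage passes with probability at most $\alpha$. This holds under any
dependence between the stages, in particular for a panel design.
\end{remark}

\subsection{Arbitrary models for a single characteristic}\label{sec:series}

We now drop the shift model and all smoothness conditions. Let $\cX$ be a finite
set, for instance the possible readings of an instrument. No constant will depend
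on its size. Let $\Theta$ be an arbitrary parameter set. For $\vartheta\in\Theta$
let $P_\vartheta$ be a law on $\cX$, and let $Q_\vartheta$ be the law of the data
available for a characteristic with that parameter. We only assume that the
family $(Q_\vartheta)$ is dominated. The $d$ characteristics have unrelated
parameters $\vartheta_1,\dots,\vartheta_d$ and independent data
$D_j\sim Q_{\vartheta_j}$, and $P=\bigotimes_jP_{\vartheta_j}$.

For $B\subset\cX$, the \emph{series system} declares an item non-conforming if
$x_j\in B$ for some $j$. Its fraction non-conforming is
\[
 S=1-\prod_{j=1}^d\bigl(1-P_{\vartheta_j}(B)\bigr).
\]

\noindent
\textbf{Assumption S($\delta$):} Let $\delta>0$. For every $B\subset\cX$ and every
$d\ge1$ there is an estimator $\widehat S(D_1,\dots,D_d)$ with
$E(\widehat S-S)^2\le\delta^2(S+q)^2$ for all $\vartheta_1,\dots,\vartheta_d$.

\begin{theorem}\label{thm:series}
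Suppose that Assumption S($\delta$) holds and that $\delta L+L/n_0\le c$. Then for
every $d$ and every $A\subset\cX^d$ there is an estimator $\widehat p$, based on
$D_1,\dots,D_d$ and $2n_0$ further independent control items, such that for all
$\vartheta_1,\dots,\vartheta_d$
\[
 E|\widehat p-p|\le C(p+q)\Bigl(\delta L+\sqrt{L/n_0}\Bigr).
\]
In particular, if $\delta\le c\varepsilon/L$ and $n_0\ge CL/\varepsilon^2$, then
(\ref{eq:plan}), applied to $J$ independent replicates, is a valid plan.
\end{theorem}

\begin{remark}
The factor $L$ is nearly sharp. Take $\cX=\Theta=\{0,1\}$ and
$P_\vartheta(\{1\})=(1+\delta\vartheta)/(8n_0L)$, with no data $D_j$. The value
of $S$ at $\vartheta_1=\dots=\vartheta_d=0$ is an estimator satisfying
S($\delta$). Let $d=\lfloor\log(1/q)/\log(8n_0L)\rfloor$ and
$A=\{(1,\dots,1)\}$. Then $p\ge q$, and $p$ changes by the factor $(1+\delta)^d$
when all parameters are switched from $0$ to $1$. In both cases the control items
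show only zeros with probability at least $1/2$. A relative error of order
$\delta d$ is therefore unavoidable.
\end{remark}

\subsection{Dependent characteristics and heavier tails}

One might hope to replace independence by regularity of the conditional
distributions, or exponential tails by the moment conditions of the univariate
theory. Neither is possible.

\begin{theorem}\label{thm:imposs}
Consider one of the following classes of distributions on $\R^d$, $d\ge1$.
\begin{itemize}
\item[(i)] All distributions for which every conditional law of one coordinate
given the others satisfies F($\kappa_0$).
\item[(ii)] All product distributions whose marginal densities satisfy
$|f_j'|\le f_j$ and $|f_j''|\le f_j$ and have absolute central moments of order
$r$ at most $C_r$, $r=1,2,\dots$, for a suitable universal sequence $(C_r)$.
\end{itemize}
Suppose that for every $d$ and every Borel set $A$ there is a valid plan with $n$
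control items and some number of additional items. Then
\[
 n\ge\frac{1-2\alpha}{2\,\RQL}.
\]
This remains true if the distribution of the additional items is known.
\end{theorem}

\section{Computational aspects}\label{sec:comp}

For a general set $A$, direct evaluation of (\ref{eq:rec}) takes time exponential
in $d$. Many specifications, however, can be checked by updating a state
$z_j=\phi_j(z_{j-1},x_j)$ from a fixed $z_0$, with conformity determined by
$z_d$. Examples are individual limits, counts of damaged cells, sums of rounded
losses, and combinations of these. Then $M_j$ depends on $x_1,\dots,x_j$ only
through $z_j$.

\medskip\noindent
{\sc Algorithm} (for one batch):
\begin{enumerate}
\item Put $M_d(z)=1+2q$ if the final state $z$ is non-conforming, and $M_d(z)=2q$
otherwise.
\item For $j=d,\dots,1$ and each state $z$, put $g(x)=M_j(\phi_j(z,x))$ and
compute $M_{j-1}(z)=T_j(g)$ from (\ref{eq:T}) and (\ref{eq:U}).
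\item Output $\widehat p=M_0(z_0)-2q$.
\end{enumerate}
All values $U(a_i)$ in step 2 follow from one sort and one pass of partial sums.
With $K$ states the cost is $O(dK(n_0+m_0)\log m_0)$.

\section{Discussion}

For independent characteristics satisfying F($\kappa$), the number of calibrated
measurements needed to judge a lot is logarithmic in $1/\RQL$, whatever the
number of characteristics and the form of the specification. For other marginal
models the question reduces to series systems.

The results determine orders of magnitude. We have not optimized the constants or
the dependence on $\kappa$, and tabulating plans for routine use would require
sharper constants or a numerical study. We do not know whether the logarithm of
$d$ in Remark~\ref{rem:normal} is needed for unknown smooth distributions with
normal tails. Theorem~\ref{thm:imposs} rules out an extension to general
dependence, but it leaves open structured models such as uniformly mixing Markov
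chains, which would be natural for measurement curves.

\section*{Appendix: Proofs}

We begin with two auxiliary results about a single characteristic.

\begin{lemma}\label{lem:split}
Let $g$ be positive and bounded, with $\mu$, $H$, $V$ as in Assumption T, and put
$r(a)=P_j(g-a)_+$. Let $X_i,X_i'$, $i\le n_0$, be i.i.d.\ with law $P_j$. Let
$U(a)$, $a>0$, be a measurable process independent of them such that
\begin{equation}\label{eq:Ucond}
 |EU(a)-r(a)|\le b_0r(a),\qquad
 E(U(a)-r(a))^2\le v_0\mu r(a)+u_0P_j(g-a)_+^2 .
\end{equation}
Then the statistic (\ref{eq:T}) satisfies the inequalities of Assumption T with
$b=2b_0$, $v=8/n_0+2v_0$ and $u=u_0$.
\end{lemma}

\begin{proof}
Let $G,G'$ be independent copies of $g(X_1)$. For $x,y\ge0$ we have
$2(\sqrt x-\sqrt y)^2-(x-2y)=(\sqrt x-2\sqrt y)^2\ge0$. Hence
\begin{equation}\label{eq:excess}
 E\,r(a_1)=E(G-2G')_+\le2E\bigl(\sqrt G-\sqrt{G'}\bigr)_+^2=2H,
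 \qquad E(G-2G')_+^2\le E(G-G')_+^2=V .
\end{equation}
Write
\[
 T_j(g)-\mu=\frac1{n_0}\sum_i\bigl[\min\{g(X_i),a_i\}+r(a_i)-\mu\bigr]
 +\frac1{n_0}\sum_i\bigl[U(a_i)-r(a_i)\bigr].
\]
Given $U$ and the $a_i$, the terms of the first sum are independent and centered.
So the two averages are orthogonal, and by (\ref{eq:excess}) the bias is at most
$2b_0H$ in absolute value. The inequality
$|\min(x,a)-\min(y,a)|\le2\sqrt a\,|\sqrt x-\sqrt y|$ gives
$\Var(\min(G,a))\le4aH$. As $Ea_i=2\mu$, the first average has second moment at
most $8\mu H/n_0$. By Jensen's inequality, (\ref{eq:Ucond}) and
(\ref{eq:excess}), that of the second is at most $2v_0\mu H+u_0V$.
\end{proof}

\begin{lemma}\label{lem:poisson}
Suppose that Assumption S($\delta$) holds. Let $B\subset\cX$ and
$\lambda_\vartheta=P_\vartheta(B)$. There is a bounded statistic $t_B(D)$ such
that for all $\vartheta\in\Theta$
\[
 |Q_\vartheta t_B-\lambda_\vartheta|\le60\,\delta\lambda_\vartheta,\qquad
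 Q_\vartheta(t_B-\lambda_\vartheta)^2\le
 30\,\delta^2\lambda_\vartheta(\lambda_\vartheta+q).
\]
\end{lemma}

\begin{proof}
By truncating and averaging over permutations, we may assume that the estimators
$\widehat S$ are symmetric with values in $[0,1]$. For $d=0$ put
$\widehat S=S=0$. Fix a finite set $\Theta_0\subset\Theta$ and $\eta>0$, and put
$w_\vartheta=\lambda_\vartheta(\lambda_\vartheta+q)/q^2+\eta$. Sums over
$\vartheta$ range over $\Theta_0$.

Let $\nu_\vartheta\ge0$ satisfy $\sum\nu_\vartheta w_\vartheta\le1$. Then
$\ell:=\sum\nu_\vartheta\lambda_\vartheta\le q$ and
$\sum\nu_\vartheta\lambda_\vartheta^2\le q^2$. Form a random series system that
contains, independently for each $\vartheta$, a Poisson($\nu_\vartheta$) number of
characteristics with parameter $\vartheta$, each with its own data. Let
$R=\widehat S-S$. Now $S$ is at most the sum of the $\lambda$'s in the system,
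which has mean at most $q$ and variance at most $q^2$. Therefore
\begin{equation}\label{eq:R}
 E_\nu R^2\le5\delta^2q^2 .
\end{equation}
Let $t_\nu(D)$ be $e^\ell$ times the expected change of $\widehat S$ when one
characteristic with data $D$ is added to the system. Then
$|t_\nu|\le e^\ell\le2$. Adding a characteristic with parameter $\vartheta$
changes $S$ by $\lambda_\vartheta e^{-\ell}$ in expectation. So the expected
change of $R$ is $\psi(\vartheta,D)=e^{-\ell}(t_\nu(D)-\lambda_\vartheta)$.

By the Mecke equation \citep[Chapter 4]{LP17}, the covariance of $R$ with the sum
of $\psi$ over the system equals $\sum\nu_\vartheta Q_\vartheta\psi^2$, which is
also the variance of that sum. The Cauchy--Schwarz inequality gives
$\sum\nu_\vartheta Q_\vartheta\psi^2\le\Var R$. Together with (\ref{eq:R}) this
yields the first of the relations
\begin{equation}\label{eq:chaos}
 \sum\nu_\vartheta Q_\vartheta(t_\nu-\lambda_\vartheta)^2\le20\delta^2q^2,
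 \qquad
 \frac{\partial}{\partial\nu_\vartheta}E_\nu R
 =e^{-\ell}(Q_\vartheta t_\nu-\lambda_\vartheta).
\end{equation}
The second follows by differentiating the Poisson probabilities.

On the convex set of statistics $t$ with $|t|\le2$, consider the finitely many
convex functions $\beta_\vartheta$, $-\beta_\vartheta$ and $\gamma_\vartheta$,
where
\[
 \beta_\vartheta(t)=\frac{Q_\vartheta t-\lambda_\vartheta}{\delta qw_\vartheta},
 \qquad
 \gamma_\vartheta(t)=
 \frac{Q_\vartheta(t-\lambda_\vartheta)^2}{\delta^2q^2w_\vartheta}.
\]
Give them arbitrary nonnegative weights $x_\vartheta,y_\vartheta,z_\vartheta$ with
total sum one. For $s\in[0,1]$ the intensities
$\nu_\vartheta(s)=(sx_\vartheta+(1-s)y_\vartheta+z_\vartheta)/w_\vartheta$ satisfy
$\sum\nu_\vartheta(s)w_\vartheta\le1$. By (\ref{eq:R}) and the mean value theorem
there is an $s$ with $\frac{d}{ds}E_{\nu(s)}R\le2\sqrt5\,\delta q$. For
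$t=t_{\nu(s)}$, (\ref{eq:chaos}) gives
\[
 \sum\bigl[(x_\vartheta-y_\vartheta)\beta_\vartheta(t)
 +z_\vartheta\gamma_\vartheta(t)\bigr]\le4\sqrt5+20<30 .
\]
So every convex combination of these functions is below $30$ somewhere. By the
separating hyperplane theorem there is a single $t$ at which all of them are at
most $30$.

The statistics $t$ with $|t|\le2$ and this property form a closed, bounded and
convex, hence weakly compact, subset of $L^2$ of a dominating probability
measure. These sets decrease as $\Theta_0$ grows and $\eta$ decreases, so they
have a common element $t_B$. It satisfies the second assertion, and
$|Q_\vartheta t_B-\lambda_\vartheta|\le
30\delta\lambda_\vartheta(\lambda_\vartheta+q)/q$. This is the first assertion if
$\lambda_\vartheta\le q$. If $\lambda_\vartheta>q$, the first assertion follows
from the second.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tensor}]
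Let $\xi\sim P$ be independent of the data. Put
$g_j=M_j(\xi_1,\dots,\xi_{j-1},\cdot\,)$ and $T_j=T_j(g_j)$, and let
$\mu_j,H_j,V_j$ be the quantities of Assumption T for $g_j$. The function $g_j$
depends only on $\xi_1,\dots,\xi_{j-1}$ and $D_{j+1},\dots,D_d$. Hence
Assumption T applies to $E_j$, the expectation over $D_j$ alone. Write
\[
 \bar p=p+2q,\qquad \mathsf H=\sum_jEH_j,\qquad \mathsf V=\sum_jEV_j,\qquad
 \mathsf C=\sum_jE|T_j-\Pi T_j| .
\]
For $g$ with values in $I$ we use the inequalities
\begin{equation}\label{eq:elem}
 H\le\mu,\qquad V\le12H,\qquad H\le P_j(\sqrt g-\sqrt\mu)^2\le
 \min\bigl\{V/\mu,\;P_j(g\log(g/\mu))\bigr\}.
\end{equation}
The second follows from $(x-y)^2\le12(\sqrt x-\sqrt y)^2$ on $I$, and the last
from $(\sqrt x-1)^2\le\min\{(x-1)^2,\,x\log x-x+1\}$.

Let $\Psi\ge0$ be convex with at most quadratic growth. By independence,
$E\Psi(M_j(\xi_1,\dots,\xi_j))=E\,P_j\Psi(g_j)$, and by definition
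$M_{j-1}(\xi_1,\dots,\xi_{j-1})=\Pi T_j$. Telescoping and using
$\Psi(M_0)\ge0$, we obtain
\begin{equation}\label{eq:pot}
\begin{split}
 &\sum_jE\bigl[P_j\Psi(g_j)-\Psi(\mu_j)\bigr]
 +\sum_jE\bigl[\Psi(T_j)-\Psi(\Pi T_j)\bigr]\\
 &\qquad\le E\Psi(M_d(\xi))+\sum_jE\bigl[\Psi(T_j)-\Psi(\mu_j)\bigr].
\end{split}
\end{equation}
We apply this to three functions. In each case write
$\Psi(t)-\Psi(\mu)=\Psi'(\mu)(t-\mu)+\rho(t,\mu)$ for $\mu\in I$.

\smallskip\noindent
\emph{Step 1: $\mathsf H\le2k\bar p$ in case (i), and $\mathsf H\le2L\bar p$ in
case (ii).} Consider first case (i) with $d\le L$. Let
$e_j=EM_j(\xi_1,\dots,\xi_j)$, so that $e_d=\bar p$ and $e_j=E\mu_j$ for $j\ge1$.
Then $e_{j-1}\le e_j+bEH_j\le(1+b)e_j$, and therefore
$\mathsf H\le\sum_{j\ge1}e_j\le de^{bd}\bar p\le2d\bar p$.

In the remaining cases $(b+v)L\le c$. Take $\Psi(t)=t\log(t/q)-t+q$ on $I$, and
continue it by its tangents outside $I$. Then $0\le\Psi'\le L$,
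$\Psi(t)\ge\Psi(\Pi t)$ and $E\Psi(M_d(\xi))\le L\bar p$. By (\ref{eq:elem}) the
left side of (\ref{eq:pot}) is at least $\mathsf H$. For $t\ge0$, the bound
$\Psi''(s)\le1/s$ gives
\[
 \rho(t,\mu)\le t\log(t/\mu)-t+\mu\le(t-\mu)^2/\mu .
\]
For $t<0$, which occurs only in case (ii), we have
$\rho(t,\mu)\le L|t-\mu|\le L(t-\mu)^2/\mu$. Since $V_j/\mu_j\le12H_j/q$, in both
cases
\[
 E_j[\Psi(T_j)-\Psi(\mu_j)]\le(bL+vL+12u/q)H_j\le H_j/2
\]
if $c$ is small. Thus $\mathsf H\le L\bar p+\mathsf H/2$.

\smallskip\noindent
\emph{Step 2: $\mathsf V\le4\bar p$ in case (i).} Take $\Psi(t)=t^2$. The left side
of (\ref{eq:pot}) equals $\mathsf V$, and $E\Psi(M_d(\xi))\le2\bar p$. By
(\ref{eq:elem}),
\[
 E_j[T_j^2-\mu_j^2]\le(2b+v)\mu_jH_j+uV_j\le(2b+v+u)V_j\le V_j/2 .
\]

\smallskip\noindent
\emph{Step 3: $\mathsf C\le(b+4v)\mathsf H$.} Take $\Psi=\Psi_-+\Psi_+$. Here
$\Psi_-$ vanishes on $[2q,\infty)$ and has derivative $\max\{-1,(t-2q)/q\}$ to the
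left of $2q$, while $\Psi_+$ vanishes on $(-\infty,2]$ and has derivative
$\min\{1,t-2\}$ to the right of $2$. Then $\Psi(M_d)=0$, $|\Psi'|\le1$ and
$\Psi(t)-\Psi(\Pi t)=|t-\Pi t|$. So the claim follows from (\ref{eq:pot}) once
$\rho(t,\mu)\le4(t-\mu)^2/\mu$.

The remainder of $\Psi_+$ is at most $(t-\mu)^2/2\le2(t-\mu)^2/\mu$. If
$\mu\le4q$, the remainder of $\Psi_-$ is at most
$(t-\mu)^2/(2q)\le2(t-\mu)^2/\mu$. If $\mu>4q$, it vanishes unless $t<\mu/2$, and
then it is at most $|t-\mu|\le2(t-\mu)^2/\mu$.

\smallskip\noindent
\emph{Step 4: Conclusion.} In case (ii) read $L$ for $k$. Let $E_\xi$ denote the
expectation over $\xi$, and put $Z_j=E_\xi M_j(\xi_1,\dots,\xi_j)$. Then
$Z_d=\bar p$, $Z_0=\widehat p+2q$, and $Z_j=E_\xi\mu_j$ for $j\ge1$. Moreover,
\[
 Z_{j-1}-Z_j=E_\xi(\Pi T_j-T_j)+E_\xi(E_jT_j-\mu_j)+N_j,
 \qquad N_j=E_\xi(T_j-E_jT_j).
\]
The variables $N_d,\dots,N_1$ are martingale differences as $D_d,\dots,D_1$ are
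revealed. By the inequalities of Minkowski and Cauchy--Schwarz,
\[
 E_jN_j^2\le\Bigl(E_\xi\sqrt{v\mu_jH_j}+E_\xi\sqrt{uV_j}\Bigr)^2
 \le2vZ_jE_\xi H_j+2uE_\xi V_j .
\]
For a square integrable martingale starting at zero, the expected maximal
absolute value is at most three times the expected square root of the sum of the
conditional variances \citep[Section VII-2]{Ne75}. Put
$\Gamma=E\max_j|Z_j-\bar p|$, which is finite, and note that
$E\max_jZ_j\le\bar p+\Gamma$. Another application of the Cauchy--Schwarz
inequality and Steps 1--3 give
\begin{align*}
 \Gamma&\le\mathsf C+b\mathsf H+3\sqrt{2v(\bar p+\Gamma)\mathsf H}
 +3\sqrt{2u\mathsf V}\\
 &\le(4b+8v)k\bar p+6\sqrt{vk}\,(\bar p+\Gamma)+9\sqrt{u\bar p}.
\end{align*}
For small $c$ we have $6\sqrt{vk}\le1/2$, and the term containing $\Gamma$ can be
moved to the left. Since $|\widehat p-p|=|Z_0-\bar p|$ and $\bar p\ge q$, the
theorem follows.
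\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rule}]
We drop the index $j$ and verify (\ref{eq:Ucond}). Put
$\eta=\Delta-\widehat\Delta$ and $z=\kappa\eta/s$, so that $E\eta=0$. A centered
variable $W$ with $Ee^{|W|}\le2$ satisfies $Ee^{tW}\le1+t^2$ for $|t|\le1$, by
the exponential series. Hence $Ee^{tz}\le\exp(2t^2\kappa^2/n_0)$ for
$|t|\le n_0/\kappa$. Put $t_0=\sqrt{n_0}/\kappa$. Then $t_0\ge1$ and
$3t_0\le n_0/\kappa$, so $Ee^{3t_0|z|}\le C$. Consequently
\[
 Ee^{|z|}\le C,\qquad Ez^2e^{2|z|}\le t_0^{-2}Ee^{3t_0|z|}\le C\kappa^2/n_0 .
\]
Given $\eta$, the variables $Y_l-\widehat\Delta$ are i.i.d.\ with density
$f(\cdot-\eta)$. Assumption F($\kappa$) and Taylor's formula give
$f(x-\eta)\le e^{|z|}f(x)$ and
\[
 |f(x-\eta)-f(x)|\le|z|e^{|z|}f(x),\qquad
 |f(x-\eta)-f(x)+\eta f'(x)|\le z^2e^{|z|}f(x).
\]
Integrate these bounds against $(g-a)_+$, and the first one against its square.
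This yields
\begin{gather*}
 |EU(a)-r(a)|\le\frac{C\kappa^2}{n_0}r(a),\qquad
 E\bigl(E[U(a)\mid\eta]-r(a)\bigr)^2\le\frac{C\kappa^2}{n_0}r(a)^2,\\
 E\Var(U(a)\mid\eta)\le\frac{C}{m_0}\int(g-a)_+^2f .
\end{gather*}
Since $r(a)\le\mu$, Lemma~\ref{lem:split} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) After the preliminary step of the plan, the control sample has at least
$\lfloor n/2\rfloor$ items and the additional sample at least $(n+m)/4$. So
$n_0\ge C'\kappa^2k/\varepsilon^2$ and $m_0\ge C'/(q\varepsilon^2)$, where $C'$ is
as large as we please if $C$ is large. Theorem~\ref{thm:tensor}(i) and
Proposition~\ref{prop:rule} then give
\begin{equation}\label{eq:batch}
 E|\widehat p-p|\le\varepsilon(p+q)/16
\end{equation}
in each batch. If $p\le\AQL$ or $p\ge\RQL$, the distance from $p$ to the threshold
$q(1-\varepsilon/2)$ is at least $\varepsilon\max(p,q)/2\ge\varepsilon(p+q)/4$. By
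Markov's inequality, a batch falls on the wrong side with probability at most
$1/4$. By Hoeffding's inequality, the median does so with probability at most
$e^{-J/8}\le\alpha$.

(ii) The error probabilities of any test between two laws with Kullback--Leibler
divergence $K$ sum to at least $e^{-K}/2$ \citep[Lemma 2.6]{Ts09}. For a valid
plan, the laws of the data under two configurations with $p=\AQL$ and $p=\RQL$
therefore satisfy
\begin{equation}\label{eq:KL}
 K\ge\log(1/(4\alpha))\ge\tfrac13\log(1/\alpha).
\end{equation}
Let $f$ be the logistic density and $F$ its distribution function. Note that
$\log(\RQL/\AQL)\le(\RQL-\AQL)/\AQL\le10\varepsilon$.

For the first bound put $h=\min\{d,\lfloor\log_2(1/q)\rfloor\}\ge k/2$ and
$A=\{x_1\le0,\dots,x_h\le0\}$. Let all characteristics be logistic. Locate the
first $h$ so that each is negative with probability $\AQL^{1/h}$ in one
configuration and $\RQL^{1/h}$ in the other. Both numbers are at most $1/2$, and
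on $(0,1/2]$ the logit is a $2$-Lipschitz function of the logarithm. So the
locations differ by at most $20\varepsilon/h$. Choose $\Delta$ so that the
additional sample has the same law in both configurations. Because
$(\log f)''\ge-1/2$, a shift by $t$ has divergence at most $t^2/4$. Hence
$K\le100n\varepsilon^2/h$, and (\ref{eq:KL}) gives the bound on $n$.

For the second bound take $\Delta=0$ and $A=\{x_1\le\tau\}$ with $F(\tau)=\AQL$.
Fix a smooth function $\chi:\R\to[0,1]$ that equals $1$ on $(-\infty,0]$ and $0$
on $[1,\infty)$. Put
\[
 f_t(x)=f(x)\,\frac{1+t\chi(x-\tau)}{1+tw},\qquad
 w=\int\chi(x-\tau)f(x)\,dx\le F(\tau+1)\le e\,\AQL .
\]
The density $f_t$ gives mass $\RQL$ to $(-\infty,\tau]$ for
\[
 t=\frac{\RQL-\AQL}{\AQL-w\RQL}\le\frac{10\varepsilon}{1-e/4}\le32\varepsilon .
\]
The ratio $f_t/f$ lies in $[1/33,33]$ and has universally bounded first and second
derivatives, so $f_t$ satisfies F($\kappa_0$) for a universal $\kappa_0$. Its
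divergence from $f$ is at most its $\chi^2$-divergence, which is at most $t^2w$.
Using $f$ or $f_t$ for the first characteristic gives
$K\le C(n+m)q\varepsilon^2$, and (\ref{eq:KL}) gives the bound on $n+m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:series}]
For $g:\cX\to I$ define $T_j(g)$ by (\ref{eq:T}), using the $2n_0$ further control
items and
\[
 U(a)=\int_{\min(a,3)}^3t_{\{g>s\}}(D_j)\,ds,
\]
with $t_B$ from Lemma~\ref{lem:poisson}. Measurability is clear because $\cX$ is
finite. With $\lambda(s)=P_{\vartheta_j}(g>s)$ we have
$r(a)=\int_{\min(a,3)}^3\lambda(s)\,ds$. So
$|EU(a)-r(a)|\le60\delta r(a)$. By the inequalities of Minkowski and
Cauchy--Schwarz,
\[
 \bigl(E(U(a)-r(a))^2\bigr)^{1/2}
 \le\sqrt{30}\,\delta\int_{\min(a,3)}^3
 \bigl(\lambda(s)+\sqrt{q\lambda(s)}\bigr)ds
 \le\sqrt{30}\,\delta\bigl(r(a)+\sqrt{3qr(a)}\bigr).
\]
Both $r(a)$ and $q$ are at most $\mu$. Thus (\ref{eq:Ucond}) holds with
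$b_0=60\delta$, $v_0=240\delta^2$ and $u_0=0$. Lemma~\ref{lem:split} and
Theorem~\ref{thm:tensor}(ii) give the error bound. Under the additional conditions
it implies (\ref{eq:batch}), and validity follows as before.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:imposs}]
Fix $n$ and let $f$ be the logistic density. In both parts the additional items
have a fixed law, and the control items have this law shifted by a random vector
$\theta$, common to all items. We give two priors for $\theta$ such that, with
probability tending to one, $p\le\AQL$ under the first and $p\ge q$ under the
second. We then show that the two laws of the control sample are at total
variation distance at most $2nq+o(1)$. Validity forces $1-2\alpha\le2nq$.

(i) Let $\omega\to\infty$ through the integers and put $d=\omega^5$. By symmetry
of $f$, the function $f_\omega(x)=f(x)(1+\omega^{-2}\sin\omega x)$ is a density.
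Take the law $(1-2q)f^{\otimes d}+2qf_\omega^{\otimes d}$. Its conditional
densities are mixtures of $f$ and $f_\omega$, so they satisfy F($\kappa_0$) if the
universal constant $\kappa_0$ is large enough. Let the $\omega\theta_j$ be i.i.d.
Under the first prior they equal $\pm\pi$ with probability $1/2$ each. Under the
second they equal $0$ with probability $3/4$ and $\pm2\pi$ with probability $1/8$
each. The first two moments agree. Put
\[
 A=\Bigl\{x:\frac1d\sum_j\sin\omega x_j>\frac1{4\omega^2}\Bigr\}.
\]
Given $\theta$ and the mixture component, this average has variance at most
$\omega^{-5}$. Its mean is $0$ for the component $f^{\otimes d}$. For the component
$f_\omega^{\otimes d}$ the mean is $-(\frac12+o(1))\omega^{-2}$ under the first
prior and $(\frac12+o(1))\omega^{-2}$ under the second. By Chebyshev's inequality,
$p\to0$ and $p\to2q$, respectively.

With probability at least $1-2nq$, all control items come from the component
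$f^{\otimes d}$. On this event the data for different characteristics are
independent, each with density $E\prod_{i\le n}f(x_i-\theta_j)$. The first three
derivatives of $\log f$ are bounded. A Taylor expansion in $\theta_j$ thus shows
that the ratio of these densities under the two priors is $1+O(\omega^{-3})$,
uniformly in $x$. Their $\chi^2$-divergence is $O(\omega^{-6})=o(1/d)$, so the
total variation distance of the $d$-fold products tends to zero.

(ii) Let $a\to\infty$, $\eta=e^{-\sqrt a}$ and $d=\lceil e^{a/4}\rceil$. Take the
product law with marginal density $(1-\eta)f(x)+\eta f(x+a)$. It satisfies the
derivative bounds, and each of its moments is bounded uniformly in $a$. Let
$A=\{\min_jx_j\le-a/2\}$. Under the first prior all $\theta_j$ equal $a$, so
$p\le de^{-a/2}\to0$. Under the second, each $\theta_j$ independently equals $0$
with probability $\zeta=2q/(d\eta)$ and $a$ otherwise. Then there are
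$(2q/\eta)(1+o_P(1))$ characteristics with $\theta_j=0$, and each violates the
limit with probability $\eta(1+o(1))$. So $p\to1-e^{-2q}>q$ in probability.

Under the second prior, replace the law of the $n$ values of every characteristic
with $\theta_j=0$ by $f^{\otimes n}$. This changes the law of the control sample
by at most $d\zeta n\eta=2nq$ in total variation. Let $Q$ be the density of the
$n$ values when $\theta_j=a$, and note that $Q\ge\eta^nf^{\otimes n}$. The
$\chi^2$-divergence of $(1-\zeta)Q+\zeta f^{\otimes n}$ from $Q$ is therefore at
most $\zeta^2\eta^{-n}$. Since $d\zeta^2\eta^{-n}=4q^2/(d\eta^{n+2})\to0$, the
remaining total variation distance tends to zero.
\end{proof}

\end{document}
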